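# Optimal consensus for nonlinear systems: When is the induced topology a graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical agents that must reach a common state at a given time with the least weighted control energy, with no communication topology imposed. For linear agents, Thunberg and Hu showed that the optimal feedback is a sum of pairwise terms over the complete graph. We prove a converse, locally near consensus, for all real analytic control-affine agents whose linearization along the uncontrolled motion is controllable. For $N\ge4$ and any weights, the optimal feedback is pairwise if and only if the agents are linear, up to coordinates, a constant drift and a rotation of the inputs. For all other agents in this class, every $N\ge3$ and almost all weights, it contains an irreducible interaction among every subset of the agents, including all $N$ of them. We also determine exactly when the optimal meeting point is a function of a single average with the dimension of the state, and we solve the problem in closed form in that case.

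## 1 Introduction

This paper concerns the interaction structure that optimality imposes on a consensus protocol. Thunberg and Hu (2016) proposed to minimize the control energy without restricting the topology, and to read the topology off the solution. For linear agents they obtained the Laplacian of a weighted complete graph. A complete graph also appears in the LQR formulation of Cao and Ren (2010). Later work has studied the energy needed on a prescribed graph, again for linear agents (Zhang and Hu 2018, Chen and Chen 2020).

It is not evident that the solution should be described by a graph at all. In a graph protocol each input is a sum of terms that involve two agents, whereas an optimal feedback may be any function of all the states. Pairwise protocols are nevertheless standard for nonlinear agents too, for example on manifolds (Sarlette and Sepulchre 2009, Tron et al. 2013). We ask for which dynamics optimality justifies this form.

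We obtain a dichotomy. Either the agents are linear in suitable coordinates, and the controller of Thunberg and Hu applies, or, for almost all weights, the induced topology is the complete hypergraph. In particular, no nonlinear agent admits an optimal protocol whose interaction order stays bounded as the network grows. Feedback linearizability does not help.

A coupling of high order may still be easy to implement if it acts through an average, since averages of functions of the states can be computed by consensus protocols (Bauso et al. 2006). We therefore also classify the agents whose meeting point is a function of one average with the dimension of the state. They satisfy a deterministic version of the condition found by Beneš (1981) in nonlinear filtering.

Both results concern state consensus for identical analytic agents under the rank condition (2) below. The state and input dimensions are arbitrary. The results are local, and they concern exact optimality rather than the size of the loss incurred by other protocols.

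Neuhäuser et al. (2020) observed that multibody effects in consensus require nonlinear coupling, and Rommens et al. (2026) treat the interaction order as an invariant of a given update rule. There the coupling is prescribed, whereas here it is generated by optimization. The closest precedent for our classification is the characterization of Bregman divergences as the losses minimized by the mean (Banerjee et al. 2005). That result concerns a single loss function, and allows an arbitrary convex potential.

The proof has two parts. First, the absence of a single interaction forces the minimum energy between two states to be a Bregman divergence. Second, we determine all dynamics for which this happens at every horizon.

## 2 Preliminaries

Each agent has the dynamics
$$\dot x_i=f(x_i)+G(x_i)u_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m. \tag{1}$$
Throughout, $f$ and $G=[g_1,\dots,g_m]$ are real analytic near the origin, $G(0)$ has rank $m$, and
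$$\operatorname{span}\{\operatorname{ad}_f^kg_l(0):k\ge0,\ 1\le l\le m\}=\mathbb R^n. \tag{2}$$
The origin need not be an equilibrium. If it is one, (2) is the Kalman condition for the linearization. The weights $a_1,\dots,a_N$ are positive and sum to one. A prime denotes a Jacobian matrix. For a function $S(x,y)$, the matrix $S_{yx}$ is the Jacobian of the gradient $S_y$ with respect to $x$.

Let $\Phi_r$ be the flow of $f$. Unless otherwise stated, states at time $r$ are expressed in the moving coordinates $z=\Phi_{-r}(x)$, in which
$$\dot z=G_r(z)u,\qquad G_r(z)=\Phi_r'(z)^{-1}G(\Phi_r(z)).$$
Let us define
$$\Sigma_r=G_rG_r^\top,\qquad W_{s,t}(z)=\int_s^t\Sigma_r(z)\,dr,\qquad b_r=G_r(0).$$
The derivatives of the columns of $G_r$ at $r=0$ are the brackets in (2). By analyticity, there are a ball $\Omega\ni0$ and an open interval $I\ni0$ on which $G_r(z)$ has rank $m$ and $W_{s,t}(z)$ is positive definite for all $s<t$.

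**Lemma 1.** *For $s\ne t$ in $I$ there is a function $S=S_{s,t}(x,y)$, defined for $y$ close to $x\in\Omega$ and analytic in all its arguments, with the following properties.*

*(i) If $s<t$, it is the least value of $\frac12\int_s^t|u|^2dr$ among inputs steering $x$ to $y$. The minimizer is unique, its terminal costate is $S_y$, and its initial value is*
$$v(x,y)=-G_s(x)^\top S_x(x,y).$$

*(ii) At $x=y$ we have $S=0$, $S_x=S_y=0$ and $S_{xx}=S_{yy}=-S_{yx}=W_{s,t}(y)^{-1}$.*

*(iii) It satisfies*
$$\partial_sS=\tfrac12S_x^\top\Sigma_s(x)S_x,\qquad S_{t,s}(y,x)=-S_{s,t}(x,y), \tag{3}$$
$$S_{s+h,t+h}(x,y)=S_{s,t}(\Phi_h(x),\Phi_h(y))\quad\text{for small }h. \tag{4}$$

*(iv) Each Taylor coefficient at $x=y=0$ is an analytic function on $I^2$ divided by a power of $\det W_{s,t}(0)$.*

*Proof:* This is the classical construction of the action (see Agrachev and Sachkov 2004). The trajectory of the Hamiltonian $\frac12p^\top\Sigma_r(z)p$ that starts from $(x,p)$ at time $s$ satisfies
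$$z(t)=x+W_{s,t}(x)p+O(|p|^2),$$
and is analytic in $(s,t,x,p)$. For $s\ne t$, solve $z(t)=y$ for $p$ and let $S$ be the integral of the Hamiltonian from $s$ to $t$. Inversion of the power series gives (ii) and (iv). The first variation gives $S_x=-p(s)$, $S_y=p(t)$ and the Hamilton–Jacobi equation in (3). Reversing the integral and using the time invariance of (1) give the rest of (iii).

For $y$ close to $x$, a minimizing input exists by weak compactness and has small $L^2$ norm. The endpoint map is a submersion near $u=0$. Hence every minimizer is a normal extremal with small costate, and so equals the one just constructed. ∎

We need one fact about short horizons. Its proof uses a rescaling familiar from the study of fast controls (Seidman 1988).

**Lemma 2.** *Let $\Lambda_{s,t}=b_t^\top W_{s,t}(0)^{-1}b_s$. For all $s$ outside a discrete set, $(t-s)\Lambda_{s,t}$ has an invertible limit as $t\downarrow s$.*

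*Proof:* Let $\mathcal U$ be the $n$-dimensional space of functions $r\mapsto b_r^\top p$. Let $\mathcal U_j(s)$ consist of those whose derivatives of order less than $j$ vanish at $s$, and put
$$L_j=\{w^{(j)}(s):w\in\mathcal U_j(s)\}.$$
Then $L_0=\mathbb R^m$. Outside a discrete set of $s$, the dimensions of the $\mathcal U_j(s)$ are locally constant. Any element of $\mathcal U_{j+1}(s)$ then extends to a smooth family $w_s\in\mathcal U_{j+1}(s)$. Differentiating $w_s^{(l)}(s)=0$ for $l\le j$ shows that $\partial_sw_s$ lies in $\mathcal U_j(s)$ and has $j$th derivative $-w_s^{(j+1)}(s)$ at $s$. Thus $L_{j+1}\subset L_j$.

Choose a basis of $\mathcal U$ adapted to the spaces $\mathcal U_j(s)$. Rescale $[s,t]$ to $[0,1]$, and divide each basis element of vanishing order $j$ by $(t-s)^j$. The resulting basis converges uniformly to a basis of $\bigoplus_jr^jL_j$. In an orthonormal basis of $\mathbb R^m$ adapted to the nested spaces $L_j$, this limit space consists of all functions whose $l$th component is a polynomial of degree less than some $n_l\ge1$.

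The matrix $(t-s)\Lambda_{s,t}$ is the reproducing kernel of the rescaled space in $L^2[0,1]$, evaluated at $(1,0)$. Using Legendre polynomials, we see that its limit is diagonal with entries
$$\sum_{j<n_l}(-1)^j(2j+1)=\pm n_l\ne0.\qquad∎$$

Fix $s<t$ and $y\in\Omega$, and write $W=W_{s,t}(y)$. For small $P$, let $x(P)$ solve $S_y(x,y)=P$. Let us define
$$M(P)=S_{yy}(x(P),y),\qquad \beta(P)=-S_{yx}(x(P),y)\,G_s(x(P)).$$
Then $\beta^\top=\partial v/\partial y$, $M(0)=W^{-1}$ and $W\beta(0)=G_s(y)$. Let $E(P)$ be the part of $M(P)$ of degree at least two in $P$. We write $E\equiv0$ if it vanishes for all $s<t$, $y$ and $P$.

Up to sign, the second derivative of $E$ is the tensor of Ma et al. (2005), which Lee and McCann (2011) studied for mechanical actions. The next lemma is a version of the familiar fact that vanishing statistical curvature characterizes exponential families (Efron 1975). Put
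$$\phi_{s,t}(x)=-W_{s,t}(0)\,S_y(x,0)=x+O(|x|^2).$$
By (3), $\phi_{t,s}(y)=-W_{s,t}(0)S_x(0,y)$.

**Lemma 3.** *For given $s<t$, the function $E$ vanishes for all $y$ and $P$ if and only if, near the origin,*
$$S(x,y)=S(x,0)+S(0,y)-\phi_{s,t}(x)^\top W_{s,t}(0)^{-1}\phi_{t,s}(y). \tag{5}$$

*Proof:* Under (5), both $S_y$ and $S_{yy}$ are affine in $\phi_{s,t}(x)$, the former invertibly. So $M$ is affine for $y$ near $0$, and for all $y\in\Omega$ by analyticity.

Conversely, suppose $S_{yy}=M_0(y)+M_1(y)[S_y]$ with $M_1(y)$ linear. The linear equation $\nabla^2q=M_1[\nabla q]$ is solved by constants, by $S(x,\cdot)-S(0,\cdot)$, and by the components of $S_x(0,\cdot)$. Hence it is solved by the difference of the two sides of (5). This difference and its gradient vanish at $y=0$. Uniqueness for linear differential equations along rays shows that it is zero. ∎

The inputs reveal only $m$ components of the costate. The following lemma recovers the missing directions.

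**Lemma 4.** *If $E(P)W\beta(Q)=0$ for all $s<t$, all $y$, and all small $P,Q$, then $E\equiv0$.*

*Proof:* Fix $t$ and $y$. Differentiating $S_y(x(P),y)=P$ in $s$ and using (3) gives $\partial_sx(P)=-\Sigma_sS_x$. Differentiating (3) twice in $y$ gives
$$\partial_sS_{yy}=S_{yx}\Sigma_sS_{yx}^\top+S_{yyx}[\Sigma_sS_x].$$
It follows that $\partial_sM=\beta\beta^\top$.

Let $E_\nu$ and $\beta_\mu$ be the Taylor coefficients in $P$, and put $\mathcal K_s=\bigcap_\nu\ker E_\nu$. By hypothesis, the columns of each $W\beta_\mu$ lie in $\mathcal K_s$. Since
$$\dot E_\nu:=\partial_sE_\nu=\sum_{\mu+\tilde\mu=\nu}\beta_\mu\beta_{\tilde\mu}^\top,$$
so do the columns of $W\dot E_\nu$.

On some open interval, $\mathcal K_s$ has minimal dimension and varies smoothly. For sections $w,\tilde w$ of $\mathcal K_s$, differentiating $E_\nu w=0$ gives $\tilde w^\top\dot E_\nu w=0$. Therefore $\dot E_\nu W\dot E_\nu W\dot E_\nu=0$. The symmetric matrix $W^{1/2}\dot E_\nu W^{1/2}$ is thus nilpotent, hence zero.

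So $E_\nu$ is constant on this interval. It annihilates $W\beta(0)=G_s(y)$ for every $s$ there, and positivity of the Gramian gives $E_\nu=0$. Analyticity extends this to all $s<t$. ∎

Finally, we recall the theorem of Jörgens, Calabi and Pogorelov.

**Theorem 1 (Pogorelov 1972).** *A smooth convex function on $\mathbb R^n$ whose Hessian has constant positive determinant is a quadratic polynomial.*

## 3 Finite time consensus

**Problem 1.** *Given the states at time $s$ and a final time $t>s$, minimize*
$$\frac12\int_s^t\sum_{i=1}^Na_i|u_i|^2dr$$
*subject to (1) and $x_1(t)=\dots=x_N(t)$.*

We take $s,t\in I$ and initial states in $\Omega$ that are close together, where closeness may depend on $s$ and $t$. By Lemma 1, the meeting point $y^*$ and the optimal feedback are uniquely determined by
$$\sum_ja_jS_y(x_j,y^*)=0,\qquad u_i=v(x_i,y^*), \tag{6}$$
with $y^*$ near the initial states. They are analytic, and
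$$\frac{\partial y^*}{\partial x_j}=-a_jH^{-1}S_{yx}(x_j,y^*),\qquad H=\sum_la_lS_{yy}(x_l,y^*). \tag{7}$$

Let $J$ be a nonempty set of agents other than $i$. Write $\partial_Ju_i$ for the array of mixed derivatives with one differentiation in each $x_j$, $j\in J$. We say that $u_i$ *contains the interaction* $J$ if $\partial_Ju_i\not\equiv0$. Equivalently, $u_i$ is not locally a sum of terms each of which is independent of some $x_j$ with $j\in J$.

We call $u_i$ *pairwise* if it has the form
$$u_i=\sum_{j\ne i}\gamma_{ij}(t-s,x_i,x_j)$$
in the original coordinates, that is, if it contains no interaction with $|J|\ge2$. These notions do not depend on the coordinates used for the individual agents.

We call the agents *linear* if, in some analytic chart $\xi$ at the origin, (1) reads
$$\dot\xi=A\xi+c+BR(\xi)u, \tag{8}$$
where $A,B,c$ are constant and $R(\xi)$ is orthogonal. Such a rotation of the input leaves the energy unchanged.

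**Theorem 2.** *Consider analytic agents (1) satisfying (2). If they are linear, the optimal feedback (6) is pairwise for all $N$ and all weights. If they are not linear, the following hold.*

*(a) For every $N\ge3$ and all weights outside a set of measure zero, every $u_i$ contains every interaction $J$.*

*(b) For every $k$ there is an $\varepsilon_k>0$, independent of $N$, such that $u_i$ contains $J$ whenever $|J|=k$ and $a_j<\varepsilon_k$ for all $j\in J\cup\{i\}$.*

*(c) For every $N\ge4$ and all weights, no $u_i$ is pairwise.*

Part (b) covers equal weights: every interaction of a given order is present once $N$ is large enough.

The pendulum $\ddot q=-\sin q+u$ is feedback linearizable, but it is not linear in the sense of (8). Indeed, for a single input, (8) makes all the fields $\operatorname{ad}_f^kg$ commute, whereas here $[\operatorname{ad}_fg,\operatorname{ad}_f^2g]\not\equiv0$. The fully actuated kinematics on $SO(3)$ or on the two-sphere are not linear either, since (8) would make the energy metric flat. Parts (a)–(c) apply to all of these agents.

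We prepare the proof with two lemmas and a normal form.

**Lemma 5.** *Let $k=|J|\ge2$. The array $\Delta_a=\partial_Ju_i/\prod_{j\in J}a_j$ extends analytically to the closed simplex of weights. If it vanishes identically at the vertex $a_l=1$ for some $l\in J$, then $E\equiv0$.*

*Proof:* Replace $x_j$ by $x_j+\lambda_je_j/a_j$ for $j\in J$. Up to terms divisible by some $\lambda_j^2$, this adds $\sum_{j\in J}\lambda_jq_j$ to the function $\sum_ja_jS(x_j,\cdot)$, where $q_j=e_j^\top S_x(x_j,\cdot)$. The omitted terms do not affect the coefficient of $\prod_{j\in J}\lambda_j$. Hence
$$\Delta_a[(e_j)_{j\in J}]=\Big(\prod_{j\in J}\partial_{\lambda_j}\Big)\Big|_{\lambda=0}v\Big(x_i,\operatorname{crit}\Big[\sum_ja_jS(x_j,\cdot)+\sum_{j\in J}\lambda_jq_j\Big]\Big), \tag{9}$$
where crit denotes the nearby critical point. The right-hand side is analytic on the closed simplex. As a mixed directional derivative, it is also multilinear in the functions $q_j$.

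At the vertex, the unperturbed critical point is $y=x_l$, with Hessian $W^{-1}$. Take $x_i=x(Q)$ and $q_l=\tilde e^\top S_x(y,\cdot)$. By multilinearity, the right-hand side of (9) still vanishes when all the other $q_j$ are replaced by
$$q=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\big[S(x(P+\epsilon e),\cdot)-S(x(\epsilon e),\cdot)\big].$$
At $y$, this function has gradient $e-e=0$ and Hessian $V=\partial_eE(P)$, the derivative of $E$ in the direction $e$.

Put $\lambda=\sum_{j\in J\setminus\{l\}}\lambda_j$. When $\lambda_l=0$, the critical point stays at $y$, and its derivative in $\lambda_l$ is $(I_n+\lambda WV)^{-1}\tilde e$. Thus
$$(k-1)!\,\beta(Q)^\top(-WV)^{k-1}\tilde e=0$$
for all $\tilde e$, so $(VW)^{k-1}\beta(Q)=0$.

The matrix $VW$ is similar to a real symmetric matrix, and therefore has the same kernel as its powers. Hence $\partial_eE(P)W\beta(Q)=0$. Integrating from $E(0)=0$ and applying Lemma 4 completes the proof. ∎

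**Lemma 6.** *If $N\ge4$ and some $u_i$ is pairwise for some weights, then $E\equiv0$.*

*Proof:* Let $i=1$ and fix $s,t,y$. The configurations with meeting point $y$ are $x_j=x(P_j)$ with $\sum_ja_jP_j=0$. On this set $P_1,P_2,P_3$ vary independently, and
$$H=W^{-1}+\sum_ja_jE(P_j).$$
Put $w=H^{-1}\beta(P_1)$. By (7),
$$\partial u_1/\partial x_j=-a_jw^\top S_{yx}(x_j,y)\qquad(j\ne1).$$
Since $u_1$ is pairwise, $w$ is a function of $(P_1,P_2)$ alone, and also of $(P_1,P_3)$ alone. So it depends only on $P_1$.

Differentiate $Hw=\beta(P_1)$ in the direction $\delta P_2=e/a_2$, $\delta P_3=-e/a_3$, and set $P_3=0$. This gives $\partial_eE(P_2)w=0$, and hence $E(P)w=0$ for all small $P$. Then $Hw=W^{-1}w$, so $w=W\beta(P_1)$, and Lemma 4 applies. ∎

From now on $W=W_{s,t}(0)$. We say that the agents are *of Beneš type* if, in some analytic chart at the origin,
$$\dot\xi=A\xi+c+BB^\top\nabla U(\xi)+BR(\xi)u, \tag{10}$$
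where $R$ is orthogonal, $U$ is analytic, and
$$\ell(\xi):=(A\xi+c)^\top\nabla U+\tfrac12|B^\top\nabla U|^2\ \text{ is a polynomial of degree at most two.} \tag{11}$$

**Proposition 1.** *Suppose $E\equiv0$. Then there are charts $\phi_s(x)=x+O(|x|^2)$ and functions $U_s(\xi)=O(|\xi|^3)$, analytic also in $s\in I$, such that*
$$S_{s,t}(x,y)=\tfrac12(\eta-\xi)^\top W^{-1}(\eta-\xi)+U_s(\xi)-U_t(\eta), \tag{12}$$
*where $\xi=\phi_s(x)$ and $\eta=\phi_t(y)$. They satisfy*
$$\phi_s'\Sigma_s\phi_s'^\top=b_sb_s^\top,\qquad\partial_s\phi_s=b_sb_s^\top\nabla U_s(\phi_s),\qquad\partial_sU_s=-\tfrac12|b_s^\top\nabla U_s|^2. \tag{13}$$
*Moreover, the agents are of Beneš type in the chart $\phi_0$, with $B=b_0$ and $U=U_0$.*

*Proof:*

**Step 1: The matrix $\Sigma_s$ is affine in the chart $\phi_{s,t}$.**

By Lemma 3 and (3), identity (5) holds for all $s\ne t$. Write
$$\xi=\phi_{s,t}(x),\qquad\theta=W^{-1}\phi_{t,s}(y),\qquad F(\xi)=S(x,0),$$
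and define $\sigma$ and $K=K_{s,t}$ by
$$\sigma(\xi)=\phi_{s,t}'\Sigma_s\phi_{s,t}'^\top=b_sb_s^\top+K(\xi). \tag{14}$$
Insert (5) into the Hamilton–Jacobi equation, and subtract the equations obtained at $x=0$ and at $y=0$. With $X=\partial_s\phi_{s,t}(x)$ and $Y=\partial_s\phi_{t,s}(y)$, the result is
$$-\theta^\top X-\theta^\top b_sb_s^\top W^{-1}\xi-\xi^\top W^{-1}Y=\tfrac12\theta^\top K(\xi)\theta-\theta^\top\sigma(\xi)\nabla F(\xi).$$
Since $Y=O(|\theta|^2)$, this splits into
$$X=\sigma\nabla F-b_sb_s^\top W^{-1}\xi,\qquad\xi^\top W^{-1}Y=-\tfrac12\theta^\top K(\xi)\theta. \tag{15}$$
The second identity shows that $K$ is linear in $\xi$. Interchanging $s$ and $t$ in it shows that $\partial_t\phi_{s,t}=Z(\phi_{s,t})$, where $Z$ is the homogeneous quadratic vector field determined by
$$\eta^\top W^{-1}Z(\xi)=\tfrac12\xi^\top W^{-1}K_{t,s}(\eta)W^{-1}\xi\quad\text{for all }\eta. \tag{16}$$

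Both $\sigma(\xi)$ and $\sigma(-\xi)$ are positive semidefinite. If $b_s^\top w=0$, this forces $w^\top\sigma(\xi)w=0$, and hence $K(\xi)w=0$. Thus $K(\xi)=b_s\tilde K(\xi)b_s^\top$ for a symmetric $m\times m$ matrix $\tilde K(\xi)$.

**Step 2: Both $K$ and $Z$ vanish.**

The matrix $\Sigma_s$ does not depend on $t$. Differentiating (14) in $t$ and separating degrees one and two in $\xi$ gives
$$\partial_tK=Z'b_sb_s^\top+b_sb_s^\top Z'^\top,\qquad K(Z(\xi))=Z'K+KZ'^\top.$$
The first equation shows that the columns of $Z'(\xi)b_s$ lie in the range of $b_s$. Since $Z(\xi)=\frac12Z'(\xi)\xi$, we may define a quadratic vector field $\zeta$ on $\mathbb R^m$ by $Z(b_se)=b_s\zeta(e)$. With $\kappa_{s,t}(e)=\tilde K(b_se)$, the two equations restrict to
$$\partial_t\kappa=\zeta'+\zeta'^\top,\qquad\kappa(\zeta(e))=\zeta'(e)\kappa(e)+\kappa(e)\zeta'(e)^\top. \tag{17}$$
Putting $\xi=b_se$ and $\eta=b_t\tilde e$ in (16) gives, with $\Lambda=\Lambda_{s,t}$,
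$$\tilde e^\top\Lambda\zeta(e)=\tfrac12(\Lambda e)^\top\kappa_{t,s}(\tilde e)\Lambda e. \tag{18}$$

Suppose $\zeta\not\equiv0$. By Lemma 2, $\Lambda$ is generically invertible, so $\kappa\not\equiv0$. By Lemma 1(iv), the coefficients of $\kappa$ are quotients of analytic functions on $I^2$. Hence there is an integer $d$ such that $(t-s)^{-d}\kappa_{s,t}$ is analytic and nonzero near all but a discrete set of points of the diagonal $t=s$. Fix such a point at which Lemma 2 applies, and let $\kappa_0\ne0$ be the value there.

The array $\kappa_{t,s}$ has the same order $d$. So (18) and Lemma 2 give
$$\zeta=(t-s)^{d-1}(\zeta_0+o(1)),\qquad\zeta_0\ne0,$$
as $t\downarrow s$. Put $\omega=\zeta_0'+\zeta_0'^\top$. A vector field with skew-symmetric Jacobian is affine, so $\omega\ne0$. The first equation of (17) gives $\omega=d\,\kappa_0$, and the leading term of the second then gives
$$\omega(\zeta_0(e))=\zeta_0'(e)\omega(e)+\omega(e)\zeta_0'(e)^\top. \tag{19}$$

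Let $\rho$ be the maximum of $p^\top\omega(e)p$ over unit vectors $e$ and $p$. It is positive because $\omega$ is linear in $e$. At a maximizing pair,
$$\omega(e)p=\rho p,\qquad p^\top\omega(w)p=\rho\,e^\top w\quad\text{for all }w.$$
Multiplying (19) by $p^\top$ and $p$ gives $\rho\,e^\top\zeta_0(e)=\rho^2$. But then
$$e^\top\omega(e)e=4e^\top\zeta_0(e)=4\rho>\rho,$$
a contradiction.

Hence $\zeta\equiv0$. Now (16) with $\xi=b_se$ gives $\Lambda^\top\tilde K_{t,s}(\eta)\Lambda=0$ for all $\eta$. So $K\equiv0$, and then $Z\equiv0$.

**Step 3: The normal form.**

For fixed $s$, the Taylor coefficients of $\phi_{s,t}$ are meromorphic in $t$ and have zero derivative. Hence $\phi_{s,t}=\phi_s$ is independent of $t$, and (14) becomes the first equation of (13).

By (3),
$$\partial_tS(x,0)=-\tfrac12|b_t^\top W^{-1}\xi|^2=\partial_t\big(\tfrac12\xi^\top W^{-1}\xi\big).$$
So $U_s=F-\frac12\xi^\top W^{-1}\xi$ is also independent of $t$, and it is $O(|\xi|^3)$ by Lemma 1(ii). Formula (12) follows from (5) and $S_{s,t}(0,y)=-S_{t,s}(y,0)$.

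The first identity of (15) is now the second equation of (13). Finally, (3) at $y=0$ reads
$$\partial_sF+\nabla F^\top X=\tfrac12|b_s^\top\nabla F|^2.$$
Substituting $F$ and $X$ gives the third equation of (13).

**Step 4: The original dynamics.**

Insert (12) into $S_{h,t+h}(x,y)=S_{0,t}(\Phi_h(x),\Phi_h(y))$. Comparing first the gradients in $y$ and then the values at $y=0$, we get
$$\phi_0\circ\Phi_h=A_h\phi_h+c_h,\qquad U_0\circ\phi_0\circ\Phi_h-U_h\circ\phi_h=\ell_h\circ\phi_h.$$
Here $\ell_h$ is a polynomial of degree at most two. All coefficients are analytic in $h$, with $A_0=I_n$, $c_0=0$ and $\ell_0=0$.

Differentiate at $h=0$ and use (13). The first identity shows that the drift in the chart $\phi_0$ is $A\xi+c+BB^\top\nabla U$. The second then gives (11). Since $(\phi_0'G)(\phi_0'G)^\top=BB^\top$ and $B$ has rank $m$, we have $\phi_0'G=BR$ with $R$ orthogonal. ∎

*Proof of Theorem 2:* Suppose first that the agents are linear. Use $R(\xi_i)u_i$ as the input, and note that $c$ cancels in all state differences. By Thunberg and Hu (2016), the optimal feedback is
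$$R(\xi_i)u_i=B^\top\Big(\int_0^{t-s}e^{-Ar}BB^\top e^{-A^\top r}dr\Big)^{-1}\sum_ja_j(\xi_j-\xi_i),$$
which is pairwise.

Next, we claim that the agents are linear if $E\equiv0$ and $\Delta_a\equiv0$ for some $J$ with $k=|J|\ge2$ and some $a$ in the closed simplex.

Apply Proposition 1. The identities $S_x(y,y)=S_y(y,y)=0$ and (12) give
$$\phi_t\circ\phi_s^{-1}=\mathrm{id}+W\nabla U_s,\qquad S_y(x,y)=\phi_t'(y)^\top W^{-1}(\phi_s(y)-\phi_s(x)). \tag{20}$$
Put $\xi_j=\phi_s(x_j)$ and $\bar\xi=\sum_ja_j\xi_j$, and write $\phi_s'G_s=b_sR_s$ with $R_s$ orthogonal. Then (6) becomes $\phi_s(y^*)=\bar\xi$ and
$$R_s(\xi_i)u_i=b_s^\top\big[W^{-1}(\bar\xi-\xi_i)+\nabla U_s(\bar\xi)-\nabla U_s(\xi_i)\big]. \tag{21}$$

Thus $\Delta_a\equiv0$ means that $b_s^\top\nabla U_s$ is a polynomial of degree less than $k$ for every $s$. By (13), each homogeneous part of $U_s$ of degree at least $2k$ is independent of $s$. Its gradient is annihilated by every $b_s^\top$, so it is zero. Hence $U_s$ is a polynomial.

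By (20), the map $\phi_t\circ\phi_s^{-1}$ is polynomial. So is its inverse, which is obtained by interchanging $s$ and $t$. Its Jacobian determinant is therefore a nonzero constant. For $s<t$, the matrix $W^{-1}+\nabla^2U_s$ thus has constant determinant on $\mathbb R^n$. It is positive definite at the origin, and hence everywhere.

By Theorem 1, the function $\frac12\xi^\top W^{-1}\xi+U_s$ is quadratic, so $U_s=0$. Now (10) reduces to (8), which proves the claim.

Suppose finally that the agents are not linear. Lemma 6 and the claim give (c). Interactions with $|J|=1$ are always present, by (6) and (7).

Let $k=|J|\ge2$ and choose $l\in J$. By Lemma 5 and the claim, $\Delta_a\not\equiv0$ at the vertex $a_l=1$. At that vertex it does not depend on the agents outside $J\cup\{i\}$, so we may place them all at $x_l$. Then (9) depends on the weights only through the $k$ numbers $a_j$ with $j\in(J\cup\{i\})\setminus\{l\}$, and it is the same function for every $N$.

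Choose $s,t$ and a Taylor coefficient in the states that is nonzero at the vertex. This coefficient is an analytic function of those $k$ weights and is nonzero when they all vanish. It is therefore nonzero almost everywhere, and nonzero when they are all small. Since there are finitely many pairs $(i,J)$ for each $N$, this proves (a) and (b). ∎

**Corollary 1.** *Let the agents not be linear, let $N\ge3$, and let the weights be as in Theorem 2(a). Consider a continuous feedback in which some $u_i$ is a sum of terms, each of which ignores at least one other agent. This feedback is strictly suboptimal for some initial times and states arbitrarily close to consensus.*

*Proof:* The optimal input is unique and continuous. So a continuous feedback that is optimal from a given time and state agrees with (6) there. By Theorem 2(a) and analyticity, the two cannot agree on an open set of times and states. ∎

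## 4 Extension to control laws based on an average

We now allow couplings of any order, provided that they act through one sum. We say that *one average suffices* if, for every sufficiently short horizon and all initial states sufficiently close to the origin, the meeting point has the form
$$\Psi\big(\chi_1(x_1)+\dots+\chi_N(x_N)\big), \tag{22}$$
where $\Psi$ and the $\chi_i$ are $C^1$ and the $\chi_i$ take values in $\mathbb R^n$. These maps may depend on the horizon, the weights and $N$. By (7), no smaller dimension is possible. By (6), each agent can compute its optimal input from this sum and its own state.

**Theorem 3.** *Consider analytic agents (1) satisfying (2), and fix any $N\ge3$ and any weights. One average suffices if and only if the agents are of Beneš type.*

*In that case they meet where an uncontrolled agent starting from $\bar\xi=\sum_ja_j\xi_j$ would arrive. The representation (10) can be chosen so that the optimal feedback with remaining time $\tau$ is*
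$$R(\xi_i)u_i=B^\top\big[W_{0,\tau}(0)^{-1}(\bar\xi-\xi_i)+\nabla U(\bar\xi)-\nabla U(\xi_i)\big]. \tag{23}$$

In particular, if one average suffices for three agents with one choice of weights, it suffices for every network of such agents.

*Proof of Theorem 3:* Suppose (22) holds. Take $s=0$ and absorb $\Phi_{-t}$ into $\Psi$. By (7),
$$-a_jH^{-1}S_{yx}(x_j,y^*)=\Psi'\chi_j'(x_j),$$
so all these square matrices are invertible. Consequently,
$$S_{yx}(x_2,y^*)^{-1}S_{yx}(x_1,y^*)=\frac{a_2}{a_1}\chi_2'(x_2)^{-1}\chi_1'(x_1).$$
Put $x_1=x$ and $x_2=0$. By moving $x_3$ we can place $y^*$ at any $y$ near the origin without changing the right-hand side. Comparing with $y=0$ gives
$$S_{yx}(x,y)=-S_{yx}(0,y)\,W\,S_{yx}(x,0).$$
Integration in $x$ and $y$ gives (5) for $s=0$ and all small $t>0$.

Being an analytic identity, (5) holds on a neighborhood of the origin that is locally uniform in $t$. By (4), for small $h$ the function $S_{h,t+h}$ is again the sum of a function of $x$, a function of $y$, and an inner product of an $\mathbb R^n$-valued function of $x$ with one of $y$. As in the proof of Lemma 3, its function $E$ vanishes. Thus $E$ vanishes on an open set of times, and $E\equiv0$ by analyticity. Proposition 1 shows that the agents are of Beneš type, and (21) at $s=0$ gives (23).

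Conversely, suppose (10) and (11) hold. The Hamiltonian of the minimum energy problem in the chart $\xi$ is
$$p^\top(A\xi+c+BB^\top\nabla U)+\tfrac12|B^\top p|^2.$$
The canonical substitution $\pi=p+\nabla U(\xi)$ turns it into
$$\pi^\top(A\xi+c)+\tfrac12|B^\top\pi|^2-\ell(\xi).$$
This has degree at most two, so the extremals obey an affine differential equation in $(\xi,\pi)$. The weighted average of the $N$ optimal extremals obeys the same equation.

At the final time all the $\xi_i$ coincide and $\sum_ia_ip_i=0$. The averaged extremal therefore ends with $\pi=\nabla U(\xi)$, that is, with $p=0$. By uniqueness it is an uncontrolled motion. It starts from $\bar\xi$, so the meeting point is a function of $\bar\xi$. ∎

The class in Theorem 3 is strictly larger than the linear class. The scalar agents
$$\dot x_i=\sqrt{1+x_i^2}+u_i$$
satisfy (10) and (11) with $A=0$, $c=B=1$, $\nabla U=\sqrt{1+x^2}-1$ and $\ell=x^2/2$. Their optimal feedback is
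$$u_i=\coth(\tau)(\bar x-x_i)+\sqrt{1+\bar x^2}-\sqrt{1+x_i^2},\qquad\bar x=\sum_ja_jx_j.$$
It contains interactions of every order, yet each agent needs only its own state and the weighted mean.
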